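\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{prob}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\V}{\mathcal V}
\newcommand{\Ss}{\mathcal S}
\newcommand{\Bb}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}
\title{Minimum-Time Planning for Discrete-Time Linear Systems in Unions of Polytopes: a Conditionally Tight Clearance Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the cost of near time-optimal rest-to-rest planning in a union of polytopes depends on the clearance $\eta$. The plant is any fixed, rational, controllable discrete-time linear system without a pole at one. The output constraints are enforced exactly at the sampling instants. Auxiliary state and input constraints are enforced to a tolerance $\delta$, and the two setpoints are assumed to have clearance $\max\{\eta,\delta\}$. We compute a transfer at most $2n_x$ steps longer than the fastest one with clearance $\eta$, where $n_x$ is the state dimension. The running time is $\eta^{-\kappa}$ times a polynomial in the input size, the horizon and $1/\delta$. Here $\kappa$ is the codimension of the sum of the weakly unobservable and strongly reachable subspaces. It is zero for right-invertible plants. Under the Strong Exponential Time Hypothesis, the exponent cannot be lowered for any plant with $\kappa\ge1$. If the outputs are linearly independent and determine the state, and $\kappa\ge2$, the lower bound needs no auxiliary constraints. It then holds on connected collections of polytopes of the kind used by reference governors, even if an exponential error in the minimum time is allowed.
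\end{abstract}

\section{Introduction}
Reference governors enforce constraints by applying only references that would remain safe if held forever \cite{garone,gilbert}. Castroviejo-Fernandez and Kolmanovsky \cite{source} recently extended this idea to connected collections of polytopes. Their scheme is cheap, converges in finite time, and accepts constraints on arbitrary outputs, whereas most planners treat non-convex constraints on positions only. They observe that it may miss faster admissible trajectories, and they leave the recovery of this performance to future work \cite[Remark 2]{source}.

We ask how much computation the recovery requires. The main difficulty is narrow passages. Any trajectory with clearance $\eta$ can be captured by a state grid of mesh proportional to $\eta$, but that grid has $\eta^{-n_x}$ cells. We show that the correct exponent is a structural invariant $\kappa$ of the plant and its constrained outputs. The plant is fixed and controllable throughout (Assumption~\ref{ass:plant}). Our contributions are the following.
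\begin{itemize}
\item We give a scheme that comes within $2n_x$ steps of the fastest transfer with clearance $\eta$. It runs in time $\eta^{-\kappa}\poly(L,T,1/\delta)$, where $L$ is the input length and $T$ the horizon. The parameter $\delta$ is the tolerance on auxiliary constraints and the clearance required of the setpoints (Theorem~\ref{thm:upper}). For right-invertible plants $\kappa=0$, and the passages may even have zero width.
\item For every plant with $\kappa\ge1$, we prove that no smaller exponent is possible unless the Strong Exponential Time Hypothesis (SETH) fails (Theorem~\ref{thm:lower}). This general bound uses non-convex auxiliary constraints.
\item When the outputs are linearly independent and determine the state, and $\kappa\ge2$, both bounds hold without auxiliary constraints, on collections that satisfy the geometric assumptions of \cite{source} (Corollary~\ref{cor:pure} and Theorem~\ref{thm:compliant}). In this setting even an exponentially coarse estimate of the minimum time is NP-hard. We also obtain an unconditional lower bound on the size of backward reachable sets (Corollary~\ref{cor:sets}).
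\end{itemize}
Thus the distinction between position constraints and general output constraints, which \cite{source} removes for safety and convergence, governs the cost of optimality.

Mixed-integer formulations \cite{bemporad,gcs} solve planning problems in unions of convex sets, but take exponential time in the worst case. Fast local methods such as \cite{biconvex} carry no optimality guarantee. Guarantees based on discretization go back to Donald \emph{et al.} \cite{dxcr}; see also \cite{reifwang,moncton} and the symbolic models of \cite{pola}. These works discretize the whole state or configuration space, mostly in continuous time. We know of no earlier result that identifies the best clearance exponent plant by plant. Canny and Reif \cite{cannyreif} proved hardness of planning by storing many bits in the position of a path, and our lower bounds follow that general idea. Their sharpness comes from the Subset Sum bound of Abboud \emph{et al.} \cite{abhs}.

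The subspaces that define $\kappa$ are classical \cite{morse,tsh}, and the quotient we use corresponds to the minimal state of the output behavior \cite{willems}. The importance of right-invertibility for constrained stabilization was recognized in \cite{saberi}. Our repair step treats unstable zero dynamics backward in time, as in stable inversion \cite{devasia}.

After the preliminaries below, Section~\ref{sec:scheme} states the problem and the scheme. Section~\ref{sec:theory} proves the upper and lower bounds. Section~\ref{sec:examples} evaluates the exponent for the plants considered in \cite{source}.

\subsection{Notation}
The norm $\|\cdot\|$ is the maximum norm, $\Bb$ is its closed unit ball, $\oplus$ is the Minkowski sum, and $\one$ is a vector of ones. Intervals of time instants consist of integers. For $\Y\subset\R^{n_y}$, the set of points with \emph{clearance} $\eta\ge0$ is
\[
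\Y_\eta=\{y:\{y\}\oplus\eta\Bb\subseteq\Y\}.
\]
Running times count bit operations. Constants and degrees of polynomials may depend on the plant. SETH \cite{ip} asserts that for every $\epsilon>0$ there is $q$ such that $q$-SAT with $\nu$ variables cannot be solved in time $O(2^{(1-\epsilon)\nu})$.

\subsection{Collections of polytopes}
Polytopes are bounded and are given by rational inequalities. Following \cite{source}, a \emph{connected collection} is a finite family of full-dimensional polytopes in $\R^{n_y}$ with two properties. Its intersection graph is connected, and two members that meet do so in an $(n_y-1)$-dimensional part of a facet, called a gate. The collection is \emph{steady-output compliant} if the relative interior of each member and each gate contains the output of an equilibrium. Our scheme applies to arbitrary finite unions of polytopes.

\section{Near time-optimal transfers under non-convex constraints}\label{sec:scheme}
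\subsection{Transfers for discrete-time linear systems}
Consider the plant
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bv_k,\qquad y_k=Cx_k+Dv_k,
\end{equation}
with $x_k\in\R^{n_x}$, $n_x\ge1$, $v_k\in\R^{n_v}$ and $y_k\in\R^{n_y}$.
\begin{ass}\label{ass:plant}
The matrices in \eqref{eq:plant} are fixed and rational, $(A,B)$ is controllable, and $I-A$ is invertible.
\end{ass}
This assumption is in force throughout. Put $\Gamma=(I-A)^{-1}B$ and $H_\infty=C\Gamma+D$. An instance consists of the following data:
\begin{itemize}
\item a union of polytopes $\Y\subset\R^{n_y}$, the output constraint;
\item a union of polytopes $\Z\subseteq[-1,1]^{n_x+n_v}$, the auxiliary constraint on $(x,v)$;
\item rational references $a,r$, rational numbers $\eta,\delta\in(0,1]$, and a horizon $T\ge1$.
\end{itemize}
Its bit length is $L$. The set $\Z$ fixes the unit of length. It holds constraints for which a tolerance is acceptable, such as actuator limits or region-dependent speed limits.

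\begin{Def}
A \textbf{transfer} of duration $K$ is a solution of \eqref{eq:plant} with $x_0=\Gamma a$ and $x_K=\Gamma r$. It is \textbf{$(\eta,\delta)$-admissible} if $y_k\in\Y_\eta$ and $(x_k,v_k)\in\Z\oplus\delta\Bb$ for $0\le k<K$.
\end{Def}

\begin{prob}\label{prob}
Return a $(0,\delta)$-admissible transfer of duration at most $T+2n_x$, or report correctly that no $(\eta,0)$-admissible transfer has duration at most $T$.
\end{prob}
Trying $T=1,2,\dots$ then yields a transfer within $2n_x$ steps of the fastest $(\eta,0)$-admissible one.

A better governor cannot by itself achieve such a guarantee. Let $\mathcal O(\Y)$ be the set of pairs $(v,x)$ whose output stays in $\Y$ when $v$ is held constant.
\begin{prop}\label{prop:slow}
Let $A$ be Schur and let $\Y\subseteq\{y:|\ell y|\le w\}$ for a row vector $\ell$ and some $w>0$. If $x_0=\Gamma a$, $(v_k,x_k)\in\mathcal O(\Y)$ for all $k$, and $v_K=r$, then
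\[
K+1\ge\frac1{4w}\max_{j\ge0}|\ell CA^j\Gamma(r-a)|.
\]
\end{prop}
\begin{proof}
Let $e_k=x_k-\Gamma v_k$, $v_{-1}=a$ and $e_{-1}=0$. We have $|\ell(H_\infty v_k+CA^je_k)|\le w$ for all $j$. Letting $j\to\infty$ and subtracting gives $|\ell CA^je_k|\le2w$. Now apply $\ell CA^j$ to the identity $\Gamma(v_k-v_{k-1})=Ae_{k-1}-e_k$ and sum over $k\in[0,K]$.
\end{proof}
Section~\ref{sec:examples} gives an example in which this bound diverges while the minimum time stays bounded.

\subsection{The visible state}
Starting from $\V_0=\R^{n_x}$ and $\Ss_0=\{0\}$, define
\begin{align*}
\V_{j+1}&=\{x:\exists v,\ Cx+Dv=0,\ Ax+Bv\in\V_j\},\\
\Ss_{j+1}&=\{Ax+Bv:x\in\Ss_j,\ Cx+Dv=0\}.
\end{align*}
Both sequences of subspaces are monotone, and they are constant from $j=n_x$ on. The \emph{weakly unobservable subspace} $\V=\V_{n_x}$ consists of the states from which the output can be kept at zero. The \emph{strongly reachable subspace} $\Ss=\Ss_{n_x}$ consists of the states reachable from the origin with zero output along the way.

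\begin{Def}
The \textbf{clearance exponent} of \eqref{eq:plant} is
\[
\kappa=n_x-\dim(\V+\Ss).
\]
We fix a rational surjection $\phi:\R^{n_x}\to\R^\kappa$ with kernel $\V+\Ss$, and call $\phi x$ the \textbf{visible state}.
\end{Def}
When $[C\ D]$ has full row rank, $\kappa=0$ holds exactly when the transfer matrix is right-invertible \cite[Ch.~8]{tsh}. We make the following assumption on instances.
\begin{ass}\label{ass:ends}
The pairs $(\Gamma a,a)$ and $(\Gamma r,r)$ lie in $\Z$. The outputs $H_\infty a$ and $H_\infty r$ lie in $\Y_\eta$ and, if $\V\ne\{0\}$, also in $\Y_\delta$.
\end{ass}

\subsection{Planning scheme}
The scheme resolves the visible state finely and the rest of the state coarsely. Complete $\phi x$ to a rational coordinate system on $\R^{n_x}$. Tile the space by closed boxes with side $\alpha$ in the $\kappa$ visible coordinates and side $\beta$ in the others, where
\begin{equation}\label{eq:mesh}
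\beta=c_0\delta(T+1)^{-n_x},\qquad\alpha=\min\{\beta,c_0\eta\},
\end{equation}
and $c_0>0$ is a small constant. Keep the boxes that meet $[-1,1]^{n_x}$, and set
\[
\mathcal W=\{(x,v)\in\Z:Cx+Dv\in\Y_\eta\}.
\]
For boxes $X,X'$ write $X\to X'$ if some $(x,v)\in\mathcal W$, called a witness, satisfies $x\in X$ and $Ax+Bv\in X'$.

\begin{algorithm}
\caption{Near time-optimal transfer}\label{alg}
\begin{algorithmic}[1]
\State $\mathcal X_0=\{X:\Gamma a\in X\}$
\For{$k=0,\dots,T-1$}
\State $\mathcal X_{k+1}=\{X':X\to X'\text{ for some }X\in\mathcal X_k\}$
\EndFor
\If{no box of $\mathcal X_T$ contains $\Gamma r$} report that no $(\eta,0)$-admissible transfer of duration at most $T$ exists, and stop
\EndIf
\State Trace back a path $X_0\to\dots\to X_T\ni\Gamma r$ with $X_0\in\mathcal X_0$, and choose witnesses $(x_k,v_k)$, $0\le k<T$
\State Set $(x_k,v_k)=(\Gamma a,a)$ for $k<0$ and $(\Gamma r,r)$ for $k\ge T$
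\State Return a solution of the linear program \eqref{eq:lp}
\end{algorithmic}
\end{algorithm}

The final linear program asks for a solution $(\hat x,\hat v)$ of \eqref{eq:plant} with $\hat x_{-n_x}=\Gamma a$ and $\hat x_{T+n_x}=\Gamma r$ such that, for $-n_x\le k<T+n_x$,
\begin{equation}\label{eq:lp}
\|(\hat x_k,\hat v_k)-(x_k,v_k)\|\le\delta,\qquad\|\hat y_k-y_k\|\le\eta_k.
\end{equation}
Here $y_k=Cx_k+Dv_k$. We take $\eta_k=\delta$ if $k\notin[0,T)$ and $\V\neq\{0\}$, and $\eta_k=\eta$ otherwise.

The witnesses do not form a trajectory, and their jumps can be far larger than the passages they traverse. The analysis shows that the large part of each jump can be removed without changing any output on $[0,T)$.

\section{Theoretical analysis}\label{sec:theory}
\subsection{Properties of the visible state}
By the definition of $\V$, there is a matrix $F$ with $(A+BF)\V\subseteq\V$ and $(C+DF)\V=\{0\}$. The \emph{defect} at time $k$ of a sequence $(x_k,v_k)_{k\in\mathbb Z}$ is $e_k=x_k-Ax_{k-1}-Bv_{k-1}$.

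\begin{lem}\label{lem:repair}
There is a constant $c$ with the following property. Suppose that the defects of a sequence vanish outside $[0,T]$ and satisfy $\|e_k\|\le\bar\beta$ and $\|\phi e_k\|\le\bar\alpha$. Then some solution $(\hat x,\hat v)$ of \eqref{eq:plant} agrees with the sequence outside $[-n_x,T+n_x)$ and satisfies
\begin{align*}
\|(\hat x_k,\hat v_k)-(x_k,v_k)\|&\le c(T+1)^{n_x}\bar\beta&&\text{for all }k,\\
\|\hat y_k-y_k\|&\le c\bar\alpha&&\text{for }0\le k<T.
\end{align*}
If $\V=\{0\}$, the second bound holds for all $k$.
\end{lem}
\begin{proof}
Let $A_F$ be the restriction of $A+BF$ to $\V$. Split $\V$ into the real spectral subspaces $\V^-$ and $\V^+$ of $A_F$ for eigenvalues of modulus at most one and greater than one. Fix a complement $\mathcal U$ of $\V+\Ss$, and a linear decomposition of each vector into parts in $\mathcal U,\Ss,\V^-,\V^+$. Each part of a defect is $O(\bar\beta)$, and its part in $\mathcal U$ is also $O(\bar\alpha)$.

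For each $j\in[0,T]$ and each part $e$ of $e_j$, we add a correcting sequence whose only defect is $-e$ at time $j$. Every steering maneuver below lasts $n_x$ steps and is chosen linearly in its data.
\begin{itemize}
\item If $e\in\mathcal U$, the correction is zero before $j$, has state $-e$ at time $j$, and is then steered to zero.
\item If $e\in\Ss$, the correction is steered from zero toward $e$ during $[j-n_x,j)$ with zero output, and is zero from time $j$ on.
\item If $e\in\V^-$, the correction is zero before $j$. It has states $-A_F^{k-j}e$ on $[j,T]$, generated by the feedback $F$, and is then steered to zero.
\item If $e\in\V^+$, the correction is steered from zero toward $A_F^{-j}e$ during $[-n_x,0)$, with the inverse taken on $\V^+$. It has states $A_F^{k-j}e$ and feedback $F$ on $[0,j)$, and is zero from time $j$ on.
\end{itemize}
The sum has no defects, and all corrections are supported in $[-n_x,T+n_x)$. Corrections of the third kind are $O((T+1)^{n_x-1}\bar\beta)$, and the others are $O(\bar\beta)$. Summing over $j$ gives the first bound.

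On $[0,T)$ only corrections of the first kind have nonzero output, and at most $n_x$ of them are active at once. This gives the second bound. If $\V=\{0\}$, the last two kinds do not occur, so the same argument applies at all times.
\end{proof}

The lower bounds rest on a complementary fact. The visible state is a lossless memory that can be written and read through the output alone.

\begin{lem}\label{lem:memory}
Let $\kappa\ge1$. There are rational matrices $\pi\in\R^{p\times n_y}$, $M$ and $N$, with $M$ invertible and $(M,N)$ controllable, such that:
\begin{itemize}
\item[(a)] $\phi(Ax+Bv)=M\phi x+N\pi(Cx+Dv)$ for all $(x,v)$;
\item[(b)] the map $(x,v)\mapsto(\phi x,\pi(Cx+Dv))$ is onto $\R^{\kappa+p}$;
\item[(c)] along solutions of \eqref{eq:plant}, both $\phi x_k$ and $\phi x_{k+n_x}$ are fixed linear functions of $y_k,\dots,y_{k+n_x-1}$.
\end{itemize}
\end{lem}
\begin{proof}
Consider the subspace
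\[
\mathcal R=\{(\phi x,\ Cx+Dv,\ \phi(Ax+Bv)):(x,v)\in\R^{n_x+n_v}\}.
\]
We claim that
\begin{equation}\label{eq:claim}
(s,0,s')\in\mathcal R\quad\Longrightarrow\quad(s=0\iff s'=0).
\end{equation}
Let $(x,v)$ have zero output. Suppose first that $x=x'+x''$ with $x'\in\V$ and $x''\in\Ss$. The pair $(x',Fx')$ has zero output and successor in $\V$. Hence $(x'',v-Fx')$ has zero output, so its successor is in $\Ss$. Thus $s'=0$.

Conversely, suppose that $Ax+Bv=w'+w''$ with $w'\in\V$ and $w''\in\Ss$. Then $w''$ is the successor of a zero-output pair $(x'',v'')$ with $x''\in\Ss$. The pair $(x-x'',v-v'')$ has zero output and successor in $\V$, so $x-x''\in\V$. Thus $s=0$, which proves \eqref{eq:claim}.

Since $[A\ B]$ is onto, the subspaces $\{s=0\}$ and $\{s'=0\}$ of $\mathcal R$ both have dimension $p=\dim\mathcal R-\kappa$. By \eqref{eq:claim}, each projects injectively into the output space. Choose a generic rational $\pi:\R^{n_y}\to\R^p$, which is injective on both images. Then the maps $(s,y,s')\mapsto(s,\pi y)$ and $(s,y,s')\mapsto(s',\pi y)$ are injective on $\mathcal R$. By dimension they are bijections onto $\R^{\kappa+p}$. The first bijection gives (a) and (b), and the second shows that $M$ is invertible. Controllability of $(M,N)$ follows from (a) and controllability of $(A,B)$.

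Finally, if $y_k,\dots,y_{k+n_x-1}$ vanish, then $x_k\in\V$. So $\phi x_k=0$, and $\phi x_{k+n_x}=0$ by (a). Linearity gives (c).
\end{proof}

\subsection{Properties of the proposed scheme}
\begin{thm}\label{thm:upper}
Under Assumptions~\ref{ass:plant} and \ref{ass:ends}, Algorithm~\ref{alg} solves Problem~\ref{prob} in time $\eta^{-\kappa}\poly(L,T,1/\delta)$. If $\kappa=0$, the value $\eta=0$ is also allowed, and the time is $\poly(L,T,1/\delta)$.
\end{thm}
\begin{proof}
\emph{Correctness.} An $(\eta,0)$-admissible transfer of duration at most $T$ can be extended to duration $T$ by resting at $r$. The boxes containing its states form a path. A negative report is therefore correct.

Otherwise, each defect of the witness sequence is a difference of two points in one box. Lemma~\ref{lem:repair} applies with $\bar\alpha=\alpha$ and $\bar\beta=O(\beta)$. If $\kappa=0$, it applies with $\bar\alpha=0$. By \eqref{eq:mesh}, the program \eqref{eq:lp} is feasible when $c_0$ is small enough. Each of its solutions is $(0,\delta)$-admissible, by the definition of $\mathcal W$ and Assumption~\ref{ass:ends}.

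\emph{Running time.} The number of boxes is
\[
n_b=O(\alpha^{-\kappa}\beta^{\kappa-n_x})\le\eta^{-\kappa}\poly(T,1/\delta).
\]
We must compute each $\mathcal X_{k+1}$ without examining all pairs of boxes.

In fixed dimension, hyperplane arrangements can be constructed and triangulated in polynomial time \cite{edelsbrunner}. The complement of $\Y$ is a union of relatively open faces of such an arrangement. The complement of $\Y_\eta$ is the union of their Minkowski sums with $\eta\Bb$. Each sum has a polynomial description by strict and weak inequalities, obtained by eliminating $n_y$ variables. Hence the compact set $\mathcal W$ is a union of faces of an arrangement of polynomial size. It can thus be written in polynomial time as a union of closed simplices.

Fix one such simplex $\Sigma$, and let $X^\circ$ be the translate of a box centered at the origin. Boxes with centers $q,q'$ have a witness in $\Sigma$ exactly when
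\[
(q,q')\in\{(x,Ax+Bv):(x,v)\in\Sigma\}\oplus(X^\circ\times X^\circ).
\]
This polytope has $O(1)$ vertices, so it is described by $O(1)$ inequalities $Gq\le g-G'q'$. Finding a predecessor of $q'$ through $\Sigma$ is therefore an orthant query on the points $Gq$ that come from $\mathcal X_k$. In fixed dimension, $n_b$ such queries on at most $n_b$ points take $n_b\log^{O(1)}n_b$ operations in total \cite{bentley}. We repeat this for each simplex and each $k$. All numbers have polynomial bit length, and the witnesses and \eqref{eq:lp} require only rational linear programs of polynomial size.
\end{proof}

We say that \emph{the output determines the state} if $E(Cx+Dv)=x$ for some matrix $E$ and all $(x,v)$. In that case the tolerance can be dispensed with.

\begin{cor}\label{cor:pure}
Suppose that the output determines the state, $\Y\subseteq[-1,1]^{n_y}$, and $H_\infty a,H_\infty r\in\Y_\eta$. Then Problem~\ref{prob} without the constraint $\Z$ is solvable in time $\eta^{-\kappa}\poly(L,T)$.
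\end{cor}
\begin{proof}
Here $\V=\{0\}$, and the states of any admissible transfer are bounded by a constant. Its inputs, and also $a$ and $r$, can be replaced by bounded ones without changing states or outputs. After scaling by a constant, apply Theorem~\ref{thm:upper} with $\Z=[-1,1]^{n_x+n_v}$ and $\delta=1$.
\end{proof}

\subsection{Optimality of the exponent for every plant}
An instance of the \emph{$m$-list problem} consists of integer vectors $u_j^i\in[-U,U]^\kappa$ for $1\le j\le m$ and $1\le i\le n$. It asks whether $\sum_ju_j^{i_j}=0$ for some choice of indices $i_j$. The following consequence of \cite{abhs} is derived in the Appendix.

\begin{lem}\label{lem:list}
Assume SETH and let $\kappa\ge1$. For all $\epsilon\in(0,1)$ and $c>0$ there is $m$ such that the $m$-list problem cannot be solved in time $O(U^{\kappa-\epsilon}n^c)$.
\end{lem}

\begin{thm}\label{thm:lower}
Assume SETH. Fix any plant that satisfies Assumption~\ref{ass:plant} and has $\kappa\ge1$, any $\epsilon>0$, and any function $f$. No algorithm with running time $f(T)\,\eta^{\epsilon-\kappa}\poly(L,1/\delta)$ distinguishes, among instances satisfying Assumption~\ref{ass:ends}, between the following cases:
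\begin{itemize}
\item[(i)] there is an $(\eta,0)$-admissible transfer of duration $T$;
\item[(ii)] there is no $(0,\delta)$-admissible transfer of any duration.
\end{itemize}
In particular, no such algorithm solves Problem~\ref{prob}.
\end{thm}
\begin{proof}
We reduce from the $m$-list problem. The set $\Z$ will force the trajectory to choose one index per list. The set $\Y$ will force the chosen vectors to accumulate in the visible state. Constants may depend on $m$, but not on $n$ or $U$.

\emph{Step 1: a background transfer.} Call a finitely supported solution of \eqref{eq:plant} a \emph{pulse}. Steer from zero to a state with $\phi x\ne0$ and back. By Lemma~\ref{lem:memory}(a), the resulting pulse has a nonzero output as well as a nonzero state. A generic rational combination of finitely many of its shifts is a pulse whose state and output are both nonzero at $n_x$ consecutive instants. Let $b\ge n_x$ be such that this pulse is supported in $b$ consecutive instants. Put
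\begin{gather*}
t_1=b,\qquad t_2=t_1+n_x,\qquad t_3=t_2+mb,\\
t_4=t_3+n_x,\qquad T=t_4+b.
\end{gather*}
Split $[t_2,t_3)$ into $m$ blocks of length $b$, place a copy of the pulse in each, and let $(d_k)$ be their sum. Let $I_j$ be the $n_x$ distinguished instants in block $j$.

Take $a=0$ and a rational $r$ with $\Gamma r\ne0$. Choose a rational transfer $(\bar x,\bar v)$ of duration $T$, extended to the times $-1$ and $T$ by the two equilibria, such that
\begin{equation}\label{eq:generic}
\begin{aligned}
\bar x_k&\ne\bar x_l&&\text{for }0\le k<l\le T,\\
\bar y_k&\ne\bar y_l&&\text{for }k\in[t_1,t_4),\ l\in[-1,T]\setminus\{k\}.
\end{aligned}
\end{equation}
The Appendix shows that it exists. Scale it, together with $r$, so that its pairs have norm at most $1/2$.

\emph{Step 2: the instance.} For $-1\le k\le T$ and $1\le i\le n$, define the \emph{label}
\[
p_k^i=(\bar x_k,\bar v_k)+(i\sigma/n)d_k,
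\]
and let $y_k^i$ be its output. For a small constant $\sigma>0$, distinct label states are $\Omega(1/n)$ apart. Each label state determines its time, except that the times $-1$ and $0$ share the state zero. For $k\in[t_1,t_4)$, the output $y_k^i$ is $\Omega(1)$ away from the label outputs of all other times. Two label outputs of the same time either coincide or are $\Omega(1/n)$ apart. On each $I_j$, different indices give different states and different outputs.

Set $\delta=c_1/n$, $\rho=c_2\delta/U$ and $\eta=c_3\rho$, where $c_1,c_2,c_3$ are small constants chosen in this order. By Lemma~\ref{lem:memory}, there are rational vectors $w_k^i=O(\rho U)$, $k\in I_j$, with
\begin{equation}\label{eq:write}
\sum_{k\in I_j}M^{t_3-1-k}Nw_k^i=\rho u_j^i.
\end{equation}
Put $w_k^i=0$ at all other times. Let $\Z$ be the union of the cubes of radius $\delta$ about the labels. Let $\Y$ be the union of the following polytopes $\Y_k^i$:
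\begin{itemize}
\item for $k<t_1$ or $k\ge t_4$, the cube of radius $\delta$ about $\bar y_k$;
\item for $k\in[t_1,t_2)\cup[t_3,t_4)$, the cube of radius $\eta$ about $\bar y_k$;
\item for $k\in[t_2,t_3)$, the set of $y$ with
\[
\|y-y_k^i\|\le\delta,\qquad\|\pi(y-y_k^i)-w_k^i\|\le\|\pi\|\eta.
\]
\end{itemize}
Assumption~\ref{ass:ends} holds because of the labels at times $-1$ and $T$.

\emph{Step 3: a zero sum gives (i).} Suppose that $\sum_ju_j^{i_j}=0$. The labels with index $i_j$ in block $j$ form a transfer. Let $w_k$ be the corresponding vectors, and solve $s_{k+1}=Ms_k+Nw_k$ from $s_{t_2}=0$. By \eqref{eq:write}, $s_{t_3}=0$.

By Lemma~\ref{lem:memory}(b), for each $k\in[t_2,t_3)$ there is a pair of size $O(\rho U)$ with visible state $s_k$ and with $\pi y_k=w_k$. Extend this sequence by zero. Its defects lie in $\ker\phi$, by Lemma~\ref{lem:memory}(a). Apply Lemma~\ref{lem:repair} on the interval $[t_1,t_4]$ with $\bar\alpha=0$. We obtain a pulse of size $O(\rho U)$, supported in $[0,T)$, with the same outputs on $[t_1,t_4)$. Add this pulse to the chosen labels. For small $c_2$, the result is $(\eta,0)$-admissible.

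\emph{Step 4: an admissible transfer gives a zero sum.} Take any $(0,\delta)$-admissible transfer, and assign to each of its pairs a label within $2\delta$. The successor of each assigned label is a label state within $O(\delta)$ of the state of the next assigned label. For small $c_1$ these two states are equal. In the same way the end states match, so the assigned labels themselves form a transfer.

By \eqref{eq:generic}, this transfer runs through the times $0,\dots,T-1$ consecutively, possibly with rests before and after. Its index has a constant value $i_j$ on each $I_j$. Number the steps by their label times.

For $k\in[t_1,t_4)$, the true output is within $O(\delta)$ of the assigned label output $y_k^i$. It can therefore lie only in polytopes $\Y_k^{i'}$ with $y_k^{i'}=y_k^i$, and all of these equal $\Y_k^i$. Subtract the labels from the transfer. The difference is a solution whose output is $O(\eta)$ on $[t_1,t_2)$ and on $[t_3,t_4)$. By Lemma~\ref{lem:memory}(c), its visible state is $O(\eta)$ at $t_2$ and at $t_3$. Between these times, $\pi$ maps its output to $w_k^i+O(\eta)$. Lemma~\ref{lem:memory}(a) and \eqref{eq:write} give $\rho\sum_ju_j^{i_j}=O(\eta)$. The sum is an integer vector, so it vanishes when $c_3$ is small.

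\emph{Step 5: size.} The horizon is constant, $1/\delta=O(n)$, $1/\eta=O(nU)$, and $L=O(n\log(2nU))$. We may assume $\epsilon<1$. The supposed algorithm would solve the $m$-list problem in time $O(U^{\kappa-\epsilon/2}n^c)$ with $c$ independent of $m$. This contradicts Lemma~\ref{lem:list}.
\end{proof}

\subsection{Optimality of the exponent for connected collections}
The preceding instances are not steady-output compliant, and they use $\Z$. We now remove both features for plants whose output determines the state.

\begin{thm}\label{thm:compliant}
Let Assumption~\ref{ass:plant} hold. Suppose that $[C\ D]$ has full row rank, the output determines the state, and $\kappa\ge2$. Consider instances without $\Z$ in which $\Y\subseteq[-1,1]^{n_y}$ is given by a steady-output compliant connected collection and $H_\infty a,H_\infty r\in\Y_\eta$. It is NP-hard, even with $T$ written in unary, to distinguish between the following cases:
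\begin{itemize}
\item[(i)] some transfer of duration $T$ has its outputs in $\Y_\eta$;
\item[(ii)] no transfer of duration at most $\max\{T,2^{\sqrt L}\}$ has its outputs in $\Y$.
\end{itemize}
Under SETH, these cases cannot be distinguished in time $f(T)\,\eta^{\epsilon-\kappa}\poly(L)$, for any $\epsilon>0$ and any function $f$.
\end{thm}
\begin{proof}
\emph{Step 1: coordinates.} Here $\V=\{0\}$ and $\Ss=B\ker D$. Put $P=\phi E$, and define $Q$ by $Q(Cx+Dv)=\phi(Ax+Bv)$. This is well defined because zero output forces $x=0$ and $v\in\ker D$. An output value determines the next state exactly up to $\Ss$. Hence $(y_k)$ is the output of a solution if and only if
\[
Py_{k+1}=Qy_k.
\]
The map $P$ is onto. Regard $s=Py$ as a state and the remaining coordinates of $y$ as an input. This system is controllable, because the plant is.

By Heymann's lemma \cite{heymann}, a controllable system becomes controllable from a single input after a suitable state feedback. Passing to the controllable canonical form, we obtain rational coordinates $y=(z,z^\perp)$, with $z=(z_0,\dots,z_\kappa)$, and a basis of $\R^\kappa$ such that
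\begin{align*}
Py&=(z_0,\dots,z_{\kappa-1}),\\
Qy&=(z_1,\dots,z_\kappa)+O(\|z^\perp\|).
\end{align*}
We identify $z$ with $(z,0)$. Each $\theta\one$ is an equilibrium output. Choose $a$ and $r$ with outputs $0$ and $\one$. Working in these coordinates, and finally scaling into the unit cube, changes clearances by a constant factor only.

\emph{Step 2: labels.} Take an $m$-list instance and put $K=m(\kappa+1)+1$. Define the ramp
\[
h_t=\min\Big\{1,\max\Big\{0,\frac{t-\kappa+1}{K-\kappa+1}\Big\}\Big\}.
\]
Let $h_t^i=h_t+i\sigma/n$ if $t=j(\kappa+1)$ with $1\le j\le m$, and let $h_t^i=h_t$ otherwise. The labels are
\[
\zeta_k^i=(h_k^i,\dots,h_{k+\kappa}^i),\qquad 0\le k<K.
\]
There is one label of time $0$. The other times form $m$ consecutive blocks $J_j$ of length $\kappa+1$, with $n$ labels per time. At the first time of a block, $P\zeta_k^i$ does not depend on $i$. At the other times, it varies with $i$ along one coordinate axis.

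Let $\chi(s)$ be the mean of the entries of $s\in\R^\kappa$, and put
\[
\mu(z)=(1-\gamma)\chi(Pz)+\gamma z_\kappa.
\]
Let $\Lambda_k^i$ be the segment from $\zeta_k^i$ to the equilibrium $\mu(\zeta_k^i)\one$. The function $\mu$ is constant on this segment.

For the unperturbed states $\bar s_k=(h_k,\dots,h_{k+\kappa-1})$, the values $\chi(\bar s_k)$ increase from $0$ at $k=0$ to $1$ at $k=K$, in steps of at least $1/(\kappa K)$. For $0<k<K$, the state $\bar s_k$ is at distance at least $1/(2K)$ from $\R\one$, because $\kappa\ge2$. Choose first $\gamma>0$ and then $\sigma>0$ small. The following separations then hold, with constants depending on $m$.
\begin{itemize}
\item[(S1)] The values of $\mu$ at distinct labels, at $0$ and at $\one$ are $\Omega(1/n)$ apart.
\item[(S2)] On $P\Lambda_k^i$, the function $\chi$ stays within $1/(4\kappa K)$ of $\chi(\bar s_k)$.
\item[(S3)] For $0<k<K$, the point $P\zeta_k^i$ is $\Omega(1)$ away from $\R\one$. It is $\Omega(1/n)$ away from $P\Lambda_k^{i'}$ unless $P\zeta_k^i=P\zeta_k^{i'}$.
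\end{itemize}
For (S1), use that all coefficients of $\mu$ are positive. For (S2), note that $\mu(z)-\chi(Pz)=O(\gamma)$ on the labels. For the last part of (S3), the segment $P\Lambda_k^{i'}$ has length at least $1/(4K)$, while $\chi$ changes along it by $O(\gamma)$. On a coordinate unit vector, $\chi$ equals $1/\kappa$. The direction of the segment is therefore bounded away from every coordinate axis.

\emph{Step 3: the collection.} Solving $\mu(z)=w$ for $z_\kappa$ gives $Qz=MPz+Nw$. Here $(M,N)$ is a controllable companion pair, and $M$ is invertible because $z_0$ has a nonzero coefficient in $\mu$. Take $\delta=c_1/n$, $\rho=c_2\delta/U$ and $\eta=c_3\rho$ as before; $\delta$ is now only a parameter of the construction. Put $w_0^i=0$, and choose $w_k^i=O(\rho U)$ with
\[
\sum_{k\in J_j}M^{K-1-k}Nw_k^i=\rho u_j^i.
\]
To each distinct label attach the \emph{cell}
\[
z\in\Lambda_k^i\oplus\delta\Bb,\quad|\mu(z-\zeta_k^i)-w_k^i|\le\eta,\quad\|z^\perp\|\le\eta.
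\]
For $\theta\in\{0,1\}$ add the \emph{end cell}
\[
\|z-\theta\one\|\le2\eta,\quad|\mu(z)-\theta|\le\eta,\quad\|z^\perp\|\le\eta.
\]
By (S1), the cells occupy disjoint intervals of $\mu$. The line $\R\one$ crosses the interior of each cell. It enters and leaves through the relative interiors of the two facets on which $\mu$ is extreme.

Fix an integer $R>K$. Fill each gap between consecutive $\mu$-intervals with a \emph{tube}, defined by $\mu(z)$ lying in the closed gap and
\[
\|z-\mu(z)\one\|\le\eta/R,\qquad\|z^\perp\|\le\eta/R.
\]
Each tube meets only its two neighbors. It does so in gates whose relative interiors meet $\R\one$. The cells and tubes thus form a steady-output compliant connected collection.

\emph{Step 4: the two cases.} Set $T=K+1$. Given a zero sum, rest for one step and then follow the labels with index $i_j$ in block $j$, imposing $z^\perp=0$ and $\mu(z-\zeta_k^i)=w_k^i$. The deviation from the labels is $O(\rho U)$, and the final visible state is $\one$. The last input can be chosen so that the final state is $\Gamma r$. This gives (i).

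Now suppose that no zero sum exists. Consider a solution that starts at $s=0$ and keeps its output in $\Y$ for its whole length of at most $R$ steps. A step with output in a tube changes $s$ by $O(\eta/R)$. Until a label cell is used, $s$ therefore remains $O(\eta)$. By (S2), the first label cell used is that of time $0$. Count time from that step.

Suppose that $0<k<K$ and that $s_k$ is within $\delta$ of $P\zeta_k^i$. By (S2) and (S3), with $c_1$ small, the output $y_k$ lies in the cell of a label of time $k$ with the same visible state. That label has the same index unless a block begins at $k$. Writing $i$ for its index, the deviation $\tilde s_k=s_k-P\zeta_k^i$ obeys
\begin{equation}\label{eq:dev}
\tilde s_{k+1}=M\tilde s_k+Nw_k^i+O(\eta).
\end{equation}
Since $\tilde s_1=O(\eta)$, induction shows that the deviation stays $O(\rho U)$, which is at most $\delta$ for small $c_2$. Hence
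\[
s_K=\one+\rho\sum_ju_j^{i_j}+O(\eta).
\]
For small $c_3$ we get $\rho/4\le\|s_K-\one\|\le\delta$. At such a state, and at all states within $O(\eta)$ of it, the output can lie only in a tube. The remaining steps therefore move $s$ by $O(\eta)$ in total, and it never equals $\one$. So no transfer within $\Y$ has duration at most $R$.

\emph{Step 5: size.} The numbers $\gamma,\sigma,c_1$ can be taken inverse polynomial in $m$. The numbers $c_2,c_3$ can be taken as $2^{-\poly(m)}$, because the estimates involve only $O(m)$ powers of $M^{\pm1}$. Thus $L\le\lambda\log_2R$ for an integer $\lambda=\poly(m,n,\log U)$ with $\lambda\ge K$. Choosing $R=2^{\lambda^2}$ ensures $R\ge\max\{T,2^{\sqrt L}\}$, which gives (ii).

Subset Sum with $m$ items is an $m$-list problem with $n=2$, which proves NP-hardness. For constant $m$ we have $1/\eta=O(nU)$, and Lemma~\ref{lem:list} gives the bound under SETH as in Theorem~\ref{thm:lower}.
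\end{proof}

Remark~1 of \cite{source} anticipates that backward reachable sets are much harder to compute than output admissible sets. The same construction gives a lower bound on their size, with no complexity assumption.

\begin{cor}\label{cor:sets}
Fix a plant as in Theorem~\ref{thm:compliant} and $\epsilon>0$. There is a horizon $T$ such that, for arbitrarily small $\eta$, some instance as in that theorem has $O(\eta^{-\epsilon})$ polytopes and the following property. Let a set contain every state that can reach $\Gamma r$ within $T$ steps with outputs in $\Y_\eta$. Let it contain only states that can reach $\Gamma r$ within $2^{\sqrt L}$ steps with outputs in $\Y$. Then any representation of this set as a union of convex sets has $\Omega(\eta^{\epsilon-\kappa})$ members.
\end{cor}
\begin{proof}
Fix an integer $b$. For each coordinate of $\R^\kappa$ and each $0\le j<b$, use the list of multiples $0,n^j,\dots,(n-1)n^j$ of the corresponding unit vector. There are $m=\kappa b$ lists, and the possible sums are all the integer points $u$ of $[0,n^b)^\kappa$. The collection has $O(n)$ members, and $1/\eta=\Theta(n^{b+1})$.

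For each such $u$, Step~4 gives a state with visible part $\bar s_1-\rho M^{1-K}u$ that reaches $\Gamma r$ with clearance $\eta$. The segment between two of these states contains a state for which the corresponding $u$ has a half-integer entry. By \eqref{eq:dev} and the end of Step~4, that state cannot reach $\Gamma r$ within $R$ steps. So at least $n^{b\kappa}$ convex sets are needed. Now take $b$ large.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{Exponents of the benchmark plants}
If $H_\infty$ has full row rank, as it does when the output is a commanded position, the plant is right-invertible and $\kappa=0$. If $y=x$, then $\V=\{0\}$ and $\Ss=\operatorname{im}B$, so $\kappa=n_x-\operatorname{rank}B$. If $y=(x,v)$, then $\kappa=n_x$. Table~\ref{tab} lists these values for the three benchmark models of \cite{source}. In the first column, the other constraints are placed in $\Z$. The last two columns fall under Corollary~\ref{cor:pure} and Theorem~\ref{thm:compliant}.

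\begin{table}[h]
\centering
\caption{Clearance exponent for different constrained outputs}\label{tab}
\begin{tabular}{l|ccc}
Plant & position & $x$ & $(x,v)$\\\hline
Planar mass--spring--damper & 0 & 2 & 4\\
Satellite proximity model & 0 & 3 & 6\\
Feedback-linearized quadcopter & 0 & 3 & 6
\end{tabular}
\end{table}

\subsection{An oblique corridor}
The planar mass--spring--damper has two decoupled axes with unit static gain and different step responses. Take the position as output, $a=0$, $r=(1,1)$ and $\ell=(1,-1)$. Then $\ell CA^j\Gamma r\ne0$ for some $j$. By Proposition~\ref{prop:slow}, every governor that stays in $\mathcal O(\Y)$ needs $\Omega(1/w)$ steps in a diagonal corridor $|\ell y|\le w$.

On the other hand, take a unit transfer for each axis and convolve it with the output increments of the other axis. The two resulting outputs are identical, so this transfer stays on the diagonal. In a sufficiently long corridor the minimum time is therefore bounded as $w\to0$. If $\Z$ contains this transfer (after scaling), and $\eta=\delta=w/2$, then the duration returned by Algorithm~\ref{alg} is bounded as well.

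\section{Conclusion}
For a fixed controllable discrete-time plant, near time-optimal transfers through a union of polytopes can be computed by resolving only $\kappa$ state coordinates at the scale of the clearance. Under SETH, the resulting factor $\eta^{-\kappa}$ has the optimal exponent for Problem~\ref{prob}, plant by plant. For the plants of Theorem~\ref{thm:compliant}, the geometric assumptions that make a reference governor converge do not reduce this cost.

The results are worst-case bounds, and we have not implemented the scheme. Its polynomial factor has a degree that grows with the dimensions of the plant, and constraints are imposed at the sampling instants only. For plants outside Theorem~\ref{thm:compliant}, we do not know the optimal exponent when $\Z$ is required to be convex, except when $\kappa=0$.

\appendix
\begin{proof}[Proof of Lemma~\ref{lem:list}]
The main theorem of \cite{abhs} states the following under SETH. For every $\epsilon'>0$ there is $\theta>0$ such that Subset Sum with $\nu$ positive integers and target $\tau$ cannot be solved in time $O(\tau^{1-\epsilon'}2^{\theta\nu})$.

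Split the integers into $m$ nearly equal groups. For each group, list its subset sums that do not exceed $\tau$, repeating entries to reach length $n=2^{\lceil\nu/m\rceil}$. Write each sum as a vector of $\kappa$ digits in base $b=\lfloor\tau^{1/\kappa}\rfloor+1$.

A choice of one entry per list sums to $\tau$ exactly when its digit vectors sum to an integer vector $t\in[0,mb)^\kappa$ with $\sum_{l=0}^{\kappa-1}t_lb^l=\tau$. There are at most $m^\kappa$ such vectors, since each $t_l$ is determined modulo $b$ by the preceding ones. For each of them, subtract $t$ from the first list. This gives $m$-list instances with $U=mb$.

An algorithm with running time $O(U^{\kappa-\epsilon}n^c)$, where we may assume $c\ge2$, would thus solve Subset Sum in time $O(\tau^{1-\epsilon/\kappa}2^{c\nu/m})$, up to factors polynomial in $\log\tau$. Take $\epsilon'=\epsilon/(2\kappa)$ and $m>c/\theta$ to obtain a contradiction.
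\end{proof}

\begin{proof}[Existence of a transfer satisfying \eqref{eq:generic}]
The transfers of duration $T$ form a nonempty rational affine space, and all of them have $\bar x_0\ne\bar x_T$. It suffices to show that each other inequality fails only on a proper affine subspace. For this we need a pulse, supported in $[0,T)$, that takes different values at the two instants in question.

For outputs, shift a pulse so that its first nonzero output is at $k$ when $l<k$, or its last nonzero output is at $k$ when $l>k$. It fits in $[0,T)$ because $b\le k<T-b$.

For states, use a pulse whose support begins one step before its first nonzero state and ends at its last nonzero state. If $l-k\le b$, place its first nonzero state at $l$ or its last one at $k$. If $l-k>b$, place its first or its last nonzero state at whichever of $k,l$ lies strictly between $0$ and $T$. Since $T\ge3b$, in each case one of the two placements fits in $[0,T)$.
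\end{proof}

\end{document}
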